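\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Shift Theorem for a Multiple Eigenvalue
and of Its Eigenstructure Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Brauer's theorem moves one eigenvalue of a matrix by a rank-one update.
Chiang and Lin extended it to a multiple eigenvalue with a single Jordan
block, using the first halves of the left and right Jordan chains, and listed
the Jordan canonical forms that can result. Their proofs involve resolvent
expansions and a long case analysis. In this note, we obtain both the shift
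theorem and the classification from one change of basis, in which the
original and the shifted matrix are block triangular. The eigenvalues appear
on the diagonal, and the Jordan forms are found by bounding the dimensions of
at most two kernels. The argument also shows that the list stated for even
multiplicities is incomplete, and it supplies the correct one.
\end{abstract}

\begin{keyword}
eigenvalue shift technique \sep Brauer's theorem \sep Jordan canonical form
\sep block triangular matrix
\end{keyword}

\end{frontmatter}

\section{Introduction}

An algorithm whose convergence is slowed by a few eigenvalues can often be
improved by moving those eigenvalues and leaving the others in place. This
device is used, for instance, for algebraic Riccati equations~\cite{GIM} and
for the matrix equations of Markov chains~\cite{BM}. Its prototype is the
following result of Brauer~\cite{Brauer}.

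\begin{Theorem}{\bf (Brauer).}
Suppose that $Av=\lambda_0v$ and $r^*v=1$. Then the list of eigenvalues of
$A+(\lambda_1-\lambda_0)vr^*$ is obtained from that of $A$ by changing one
copy of $\lambda_0$ to $\lambda_1$.
\end{Theorem}

Rado's generalization~\cite{Perfect} uses an invariant subspace in place of
$v$; see also~\cite{BCSU}. Chiang and Lin~\cite{CL} considered an eigenvalue
with one Jordan block, of order $2k$ or $2k+1$. Their main theorem
\cite[Theorems~3.1 and~4.1]{CL} moves all copies of this eigenvalue while
retaining the first $k$ vectors of both Jordan chains. They prove it by
combining a recurrence for the inner products of the two chains, an expansion
of the resolvent, a determinant identity and a limiting argument. They then
classify the Jordan forms of the shifted matrix
\cite[Theorems~3.2 and~4.2]{CL}, taking $A$ to be similar to a single Jordan
block. For odd order, this requires a reduction to a concentrated form and
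the construction of Jordan bases in ten subcases. (All references
to~\cite{CL} are to the arXiv version.)

Our purpose is to give a short, self-contained proof of these results. The
idea is that the first half of the right chain lies in the subspace
annihilated by the first half of the left chain. A basis adapted to this
inclusion makes the matrix block triangular before and after the shift, and
the shift theorem can be read from the diagonal blocks. The same blocks bound
the number of Jordan blocks by two or three. A second bound shows that if
there are three, then one has order $1$. This replaces the entire case
analysis, since no Jordan basis has to be found, and it applies to matrices
of any order. For even multiplicities, the list we obtain is longer than the
one in \cite[Theorem~3.2]{CL}; Example~\ref{ex:even} shows that the latter
fails for every $k\ge2$.

The ingredients are classical. Our change of basis is a two-sided version of
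the one in the short proof of Brauer's theorem by McDonald and
Paparella~\cite{MP}, who point to earlier proofs of a similar kind. Left and
right shifts are combined in~\cite{GIM,BM}, and the shift theorem could also
be deduced from two applications of Rado's theorem. Chiang and Lin themselves
write down a block triangular form in the single-block case, after proving
their shift theorem. The Jordan structure of block triangular matrices is the
subject of~\cite{HRS} and of the Carlson problem~\cite{DS}, but we need only
an elementary inequality for kernels. None of these results is assumed below.

This paper is organized as follows. Section~2 contains three short lemmas.
They are applied to even multiplicities in Section~3 and to odd
multiplicities in Section~4. Concluding remarks are given in Section~5.

\section{Biorthogonality and Block Triangular Forms}

We write $\sigma(A)$ for the set of eigenvalues of $A$, $\nu(A)$ for the
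dimension of its kernel, and $e_j$ for the $j$th standard basis vector of the
appropriate size. The upper triangular Jordan block of order $k$ is
$J_k(\lambda)$. Blocks of order $0$ are to be omitted.

Throughout the paper, $A\in\C^{n\times n}$ has an eigenvalue $\lambda_0$ of
geometric multiplicity $1$ and algebraic multiplicity $m=2k$ or $m=2k+1$,
where $k\ge1$. Thus
\[
\det(zI-A)=(z-\lambda_0)^m q(z),\qquad q(\lambda_0)\ne0 .
\]
Put $N=A-\lambda_0I$, and let $\{u_i\}_{i=1}^m$ and $\{v_i\}_{i=1}^m$ be any
left and right Jordan chains for $\lambda_0$. That is, $u_1,v_1\neq0$ and
\[
u_i^*N=u_{i-1}^*,\qquad Nv_i=v_{i-1},\qquad 1\le i\le m,
\]
with $u_0=v_0=0$. The matrices
\[
U:=\bb u_1&\cdots&u_k\eb,\qquad V:=\bb v_1&\cdots&v_k\eb
\]
then satisfy $U^*A=J_k^\top(\lambda_0)U^*$ and $AV=VJ_k(\lambda_0)$.

We begin with the part of the biorthogonality principle of~\cite{CL} that we
need.

\begin{Lemma}\label{lem:bio}
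We have $u_i^*v_j=0$ if $i+j\le m$, and $u_i^*v_j\ne0$ if $i+j=m+1$.
\end{Lemma}

\begin{proof}
The number $u_i^*v_j=u_i^*N^{m-j}v_m$ is $0$ if $m-j\ge i$, and is $u_1^*v_m$
if $m-j=i-1$. Since $N$ has rank $n-1$, its range is $\ker u_1^*$. The vector
$v_m$ is not in this range, for otherwise the right chain would extend to
length $m+1$. Hence $u_1^*v_m\neq0$. \hfill$\Box$
\end{proof}

The next lemma is the main step.

\begin{Lemma}\label{lem:tri}
Let $W\in\C^{n\times p}$ have independent columns, and let
$L\in\C^{n\times k}$. Suppose that
\[
AW=W\Lambda,\qquad U^*W=0,\qquad U^*L=I_k
\]
for some $\Lambda\in\C^{p\times p}$. Given $Z\in\C^{n\times p}$, set
$A_t:=A+t(WZ^*+LU^*)$ for $t\in\C$. Then
\begin{equation}\label{eq:inv}
A_tW=W(\Lambda+tZ^*W),\qquad U^*A_t=J_k^\top(\lambda_0+t)U^*,
\end{equation}
and there are matrices $P$ and $B$, independent of $t$, such that
\begin{equation}\label{eq:tri}
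P^{-1}A_tP=\bb \Lambda+tZ^*W&*&*\\ 0&B&*\\ 0&0&J_k^\top(\lambda_0+t)\eb .
\end{equation}
\end{Lemma}

\begin{proof}
Both identities in~\eqref{eq:inv} follow by multiplying out. Extend the
columns of $W$ to a basis $\bb W&X\eb$ of $\ker U^*$, and put
$P=\bb W&X&L\eb$. Since $U^*L=I_k$, the matrix $P$ is nonsingular and
$U^*P=\bb0&0&I_k\eb$. So $U^*$ is the last block row of $P^{-1}$, and
\eqref{eq:inv} gives the first block column and the last block row
of~\eqref{eq:tri}. Finally, $A_tX=AX+tW(Z^*X)$, so the middle block does not
depend on $t$. \hfill$\Box$
\end{proof}

To pass from~\eqref{eq:tri} to Jordan forms, recall that if the Jordan blocks
of a matrix $T$ for $\lambda$ have orders $n_1,\ldots,n_g$, then
\begin{equation}\label{eq:count}
\nu\big((T-\lambda I)^j\big)=\min\{j,n_1\}+\cdots+\min\{j,n_g\},\qquad j\ge1.
\end{equation}
The left side is bounded by the following standard fact.

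\begin{Lemma}\label{lem:null}
If $T$ is block upper triangular with square diagonal blocks
$T_1,\ldots,T_s$, then $\nu(T^j)\le\nu(T_1^j)+\cdots+\nu(T_s^j)$ for $j\ge1$.
\end{Lemma}

\begin{proof}
The matrix $T^j$ is block upper triangular with diagonal blocks $T_i^j$, so
we may take $j=1$. By induction we may take $s=2$. The map $(x,y)\mapsto y$
sends $\ker T$ into $\ker T_2$, and its kernel is $\ker T_1\times\{0\}$.
\hfill$\Box$
\end{proof}

\section{Eigenvalues of Even Algebraic Multiplicity}

In this section $m=2k$. We first prove the shift theorem
\cite[Theorem~3.1]{CL}.

\begin{Theorem}\label{thm:even}
Let $\lambda_1\in\C$, let $R,L\in\C^{n\times k}$ satisfy $R^*V=U^*L=I_k$, and
set
\begin{equation}\label{eq:even}
\widehat A:=A+(\lambda_1-\lambda_0)(VR^*+LU^*).
\end{equation}
Then
\begin{itemize}
\item[(a)] $\det(zI-\widehat A)=(z-\lambda_1)^{2k}q(z)$; that is, $\lambda_0$
is replaced by $\lambda_1$ and all other eigenvalues are kept, with their
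multiplicities;
\item[(b)] $\widehat AV=VJ_k(\lambda_1)$ and
$U^*\widehat A=J_k^\top(\lambda_1)U^*$.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:bio}, $U^*V=0$. Apply Lemma~\ref{lem:tri} with $W=V$ and
$Z=R$. The diagonal blocks in~\eqref{eq:tri} are
\begin{equation}\label{eq:evenblocks}
J_k(\lambda_0+t),\qquad B,\qquad J_k^\top(\lambda_0+t).
\end{equation}
Taking $t=0$ shows that $\det(zI-B)=q(z)$. Taking $t=\lambda_1-\lambda_0$
then gives (a), and \eqref{eq:inv} gives (b). \hfill$\Box$
\end{proof}

We turn to the Jordan form. Here we assume that $\lambda_1$ is not one of the
other eigenvalues of $A$, that is, $q(\lambda_1)\ne0$. This is automatic in
the case $n=m$, to which the classification in~\cite{CL} refers.

\begin{Theorem}\label{thm:evenJ}
If $q(\lambda_1)\ne0$, then the part of the Jordan canonical form
of~\eqref{eq:even} belonging to $\lambda_1$ is
$J_{2k-i}(\lambda_1)\oplus J_i(\lambda_1)$ for some $0\le i\le k$.
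\end{Theorem}

\begin{proof}
The matrix $B-\lambda_1I$ is nonsingular, so \eqref{eq:evenblocks} and
Lemma~\ref{lem:null} give $\nu(\widehat A-\lambda_1I)\le2$. Thus there are at
most two Jordan blocks for $\lambda_1$, and their orders add up to $2k$.
\hfill$\Box$
\end{proof}

Only $i=0$ and $i=k$ are listed in \cite[Theorem~3.2]{CL}. The following
example shows that every $i$ occurs.

\begin{example}\label{ex:even}\rm
Let $A=J_{2k}(0)$, $\lambda_1=1$, $v_j=e_j$ and $u_j=e_{2k+1-j}$. Take $L=U$
and $R^*=\bb I_k&C-e_ke_1^\top\eb$, where $C\in\C^{k\times k}$ is arbitrary.
Then
\[
M:=\widehat A-I=\bb J_k(0)&C\\0&J_k(0)\eb .
\]
The choice $C=0$ gives $i=k$. For $0\le i<k$, choose $C=e_ke_{i+1}^\top$, and
write $w_0=0$ and $w_j=e_{k+j}$ for $1\le j\le k$. Then
$M^{k-i}w_k=w_i+e_k$. Hence $w_k$ generates a Jordan chain of length $2k-i$
with eigenvector $e_1$. If $i\ge1$, then $w_i$ generates a chain of length
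$i$ with eigenvector $w_1$. These eigenvectors are independent, so
$\widehat A$ is similar to $J_{2k-i}(1)\oplus J_i(1)$.

For instance, $k=2$ and $R=\bb e_1&e_2-e_3+e_4\eb$ give
\[
\widehat A=\bb1&1&0&0\\0&1&0&1\\0&0&1&1\\0&0&0&1\eb .
\]
Here $M$ has rank $2$ and $M^2\ne0$, so $\widehat A$ is similar neither to
$J_4(1)$ nor to $J_2(1)\oplus J_2(1)$.
\end{example}

\section{Eigenvalues of Odd Algebraic Multiplicity}

Now let $m=2k+1$. By Lemma~\ref{lem:bio}, the vector
$r:=u_{k+1}/(v_{k+1}^*u_{k+1})$ is well defined, and
\begin{equation}\label{eq:r}
r^*V=0,\qquad r^*v_{k+1}=1.
\end{equation}
To prove \cite[Theorem~4.1]{CL}, we append the middle vector $v_{k+1}$ to $V$
and argue as before.

\begin{Theorem}\label{thm:odd}
Let $\lambda_1\in\C$, let $R,L\in\C^{n\times k}$ satisfy $R^*V=U^*L=I_k$, and
set
\begin{equation}\label{eq:odd}
\widehat A:=A+(\lambda_1-\lambda_0)(VR^*+v_{k+1}r^*+LU^*).
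\end{equation}
Then
\begin{itemize}
\item[(a)] $\det(zI-\widehat A)=(z-\lambda_1)^{2k+1}q(z)$;
\item[(b)] $\widehat AV=VJ_k(\lambda_1)$ and
$U^*\widehat A=J_k^\top(\lambda_1)U^*$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $W=\bb V&v_{k+1}\eb$ and $Z=\bb R&r\eb$. By Lemma~\ref{lem:bio},
$U^*W=0$, so Lemma~\ref{lem:tri} applies with $\Lambda=J_{k+1}(\lambda_0)$.
By~\eqref{eq:r},
\[
\Lambda+tZ^*W=\bb J_k(\lambda_0+t)&*\\0&\lambda_0+t\eb .
\]
Thus \eqref{eq:tri} is block upper triangular with diagonal blocks
\begin{equation}\label{eq:oddblocks}
J_k(\lambda_0+t),\qquad \lambda_0+t,\qquad B,\qquad J_k^\top(\lambda_0+t).
\end{equation}
Again $t=0$ shows that $\det(zI-B)=q(z)$, and $t=\lambda_1-\lambda_0$
gives (a). Part (b) follows from~\eqref{eq:inv}, using the first $k$ columns
of the first identity. \hfill$\Box$
\end{proof}

The case $n=m$ of the next result is \cite[Theorem~4.2]{CL}.

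\begin{Theorem}\label{thm:oddJ}
If $q(\lambda_1)\ne0$, then the part of the Jordan canonical form
of~\eqref{eq:odd} belonging to $\lambda_1$ is
\[
J_{2k+1}(\lambda_1),\quad
J_{2k+1-i}(\lambda_1)\oplus J_i(\lambda_1),\quad\mbox{or}\quad
J_{2k-i}(\lambda_1)\oplus J_i(\lambda_1)\oplus J_1(\lambda_1)
\]
for some $1\le i\le k$.
\end{Theorem}

\begin{proof}
Put $M=\widehat A-\lambda_1I$. Since $B-\lambda_1I$ is nonsingular,
\eqref{eq:oddblocks} and Lemma~\ref{lem:null} give
\[
\nu(M)\le1+1+1=3,\qquad \nu(M^2)\le2+1+2=5.
\]
By~\eqref{eq:count}, there are at most three Jordan blocks for $\lambda_1$.
If there are three, one has order $1$, since otherwise $\nu(M^2)=6$. As the
orders add up to $2k+1$, only the listed forms are possible. \hfill$\Box$
\end{proof}

This list cannot be shortened either.

\begin{example}\label{ex:odd}\rm
Let $A=J_{2k+1}(0)$, $\lambda_1=1$, $v_j=e_j$ and $u_j=e_{2k+2-j}$, so that
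$r=e_{k+1}$. We may take $R^*=\bb I_k&S\eb$ and $L=U+e_{k+1}y^\top$ with any
$S\in\C^{k\times(k+1)}$ and $y\in\C^k$. Then
\[
\widehat A-I=\bb J_k(0)&a&C\\0&0&b^\top\\0&0&J_k(0)\eb,
\]
where $S$ lets us choose $a$ and $C$ freely, and $y$ lets us choose $b$
freely. With $a=b=0$ and $C$ as in Example~\ref{ex:even}, we obtain
$J_{2k-i}(1)\oplus J_i(1)\oplus J_1(1)$. With $a=e_k$ and $b=0$, $C=0$, we
obtain $J_{k+1}(1)\oplus J_k(1)$. Finally, let $a=e_k$, $C=0$ and
$b=e_{i+1}$, where $0\le i<k$. The computation of Example~\ref{ex:even}, with
$w_j=e_{k+1+j}$ and with $e_{k+1}$ in place of $e_k$, gives
$J_{2k+1-i}(1)\oplus J_i(1)$.
\end{example}

\section{Conclusions and Open Problems}

The shift theorem of Chiang and Lin, for both parities, is a consequence of
the triangular form~\eqref{eq:tri}. Their classification for odd
multiplicities follows from the same form by the inequalities $\nu(M)\le3$
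and $\nu(M^2)\le5$, and the corrected classification for even multiplicities
follows from $\nu(M)\le2$. Explicit Jordan bases, which serve as the means of
proof in~\cite{CL}, are not needed.

Theorems~\ref{thm:even} and~\ref{thm:odd} place no restriction on
$\lambda_1$. If $\lambda_1$ is another eigenvalue of $A$, however, the
shifted blocks can combine with Jordan blocks of $B$.
Lemma~\ref{lem:null} still restricts the outcome, but we have not determined
exactly which Jordan forms occur in that case.

\end{document}
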